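\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}{\operatorname{pr}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\title{Splitting gradient algorithms for jointly constrained Cournot-Nash models: convergence on polymatroids and cycling examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muu, Duc and Le proposed a splitting gradient algorithm for monotone equilibrium problems and applied it to a linear Cournot-Nash model with a quota on total output. That model is not monotone in general. We determine the systems of linear caps under which the algorithm solves it nevertheless. Let the firms be divided into sectors, and let the vector of sector outputs be confined to a down-closed polytope $P$. We show that the algorithm converges for all such linear markets, with any number of firms, if and only if $P$ is a polymatroid. In that case a floor on total output may be added, which covers the original model. For every other down-closed polytope we construct a market whose equilibrium problem has a unique solution and in which, from a relatively open set of starting points and for all admissible stepsizes, the iterates approach a cycle and the ergodic sequence converges to a non-solution. A single cap with two arbitrarily close weights is enough. We also show that convergence can fail under one cap and one floor on disjoint groups of firms.
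\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be a nonempty polytope and let $f$ be a bifunction on $\Omega$ that vanishes on the diagonal. We are concerned with the equilibrium problem
$$\text{find } x\in\Omega \text{ such that } f(x,y)\ge 0 \text{ for all } y\in\Omega. \eqno(EP)$$
Starting from the projection method of Santos and Scheimberg \cite{SS}, Muu, Duc and Le \cite{MDL} gave an algorithm for the case $f=f_1+f_2$ that treats the two summands in separate subprograms. Their convergence theorems, for the iterates and for an ergodic sequence, assume that $f$ is monotone. Their application is a Cournot-Nash model in which firm $i$ sells at the price $\alpha_i-\delta_i\sigma$, where $\sigma$ is the total output, and $\sigma$ is subject to a lower and an upper quota.

The algorithm performs well in their experiments, but the theorems do not explain why. Contrary to a statement in \cite{MDL}, the bifunction of the model is not monotone (see Section~\ref{sec:problem}). When the slopes $\delta_i$ are equal this does no harm, because the associated operator is the gradient of a strongly convex function. When they differ, the operator may fail to be monotone too. It is therefore natural to ask whether monotonicity can be dropped for this model, and for which joint constraints.

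Without joint constraints, the stability of Cournot adjustment processes is a classical subject, going back to Hahn \cite{Hahn} and its reassessment by al-Nowaihi and Levine \cite{AL}. For more recent work on learning and best responses in Cournot games see \cite{SZ,CBR}. With joint constraints, the basic result is that of Rosen \cite{Rosen}: the projected gradient process converges when its vector field satisfies a strict monotonicity condition. Cournot models with weighted emission caps are standard test problems \cite{KU}. A version with firm-dependent slopes is used in \cite{DD}, where the loss of monotonicity is also observed. We know of no earlier result that identifies the joint constraints under which gradient methods converge for all slopes.

In this paper we find these constraints among all systems of linear caps on the outputs of sectors, that is, among all down-closed polytopes $P$. All three results concern the linear model.
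\begin{itemize}
\item If $P$ is a polymatroid, the algorithm converges for all slopes, even if a floor on total output is added (Theorem~\ref{thm1}). This includes the model of \cite{MDL} and every hierarchy of regional caps.
\item If $P$ is not a polymatroid, there is a market over $P$ with a unique solution in which both the iterates and the ergodic sequence fail from a relatively open set of starting points (Theorem~\ref{thm2}).
\item The floor in Theorem~\ref{thm1} cannot be replaced by a floor for a group of firms (Theorem~\ref{thm3}).
\end{itemize}
Matroids and polymatroids are known to mark the exact range of other properties of games: fast convergence of best responses in congestion games \cite{ARV}, immunity to Braess' paradox \cite{FGHPZ}, and the sensitivity results behind the existence of pure equilibria \cite{HKP}. Our characterization has the same form as these, but it concerns a constraint shared by the players and a gradient process.

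Section~\ref{sec:prelim} collects the tools we need. In Section~\ref{sec:conv} we describe the model and the algorithm and prove convergence. The counterexamples are constructed in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$ and $\sigma(x)=\sum_i x_i$. Inequalities between vectors, maximal points and the minimum $x\wedge y$ refer to the componentwise order. The projection onto a closed convex set $\Omega$ is $\pr_\Omega$, and $N_\Omega$ is its normal cone.

\begin{defi}[see \cite{Edm}]
A nonempty polytope $P\subset\R^m_+$ is \emph{down-closed} if $0\le Y\le X\in P$ implies $Y\in P$. It is a \emph{polymatroid} if, in addition, for each $c\in\R^m_+$ all maximal points of $P_c:=\{X\in P: X\le c\}$ have the same coordinate sum.
\end{defi}

A bounded set defined by $X\ge0$ and caps $X(S)\le b_S$, where $b_S\ge0$ and any two of the sets $S$ are nested or disjoint, is a polymatroid. Two overlapping caps $X_1+X_2\le1$, $X_1+X_3\le1$ do not define a polymatroid. Neither does one cap $w_1X_1+w_2X_2\le1$ with different positive weights.

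\begin{lem}[see \cite{Edm}]\label{lem:rank}
Every polymatroid has the form $\{x\ge0: x(S)\le\rho(S)\ \text{for all } S\}$ with $\rho$ submodular and $\rho(\emptyset)=0$. At each of its points $x$, the tight sets, that is, those with $x(S)=\rho(S)$, are closed under union and intersection.
\end{lem}

\begin{lem}[see \cite{DN}]\label{lem:flow}
Let $\Omega$ be a nonempty polytope and let $d:\Omega\to\R^n$ be $L$-Lipschitz. For each $x\in\Omega$ the inclusion
\begin{equation}\label{flow}
\dot x(t)\in d(x(t))-N_\Omega(x(t))\quad\text{for almost all } t\ge0
\end{equation}
has a unique Lipschitz solution $\Phi_t x$ starting at $x$. Almost everywhere its velocity is the projection of $d$ onto the tangent cone of $\Omega$. Moreover $\|\Phi_tx-\Phi_ty\|\le e^{Lt}\|x-y\|$.
\end{lem}

We compare iterates with trajectories in the usual way (cf.\ \cite{BH}). Let $\lambda_k>0$ with $\sum_k\lambda_k=\infty$, let $x^k\in\Omega$, and put
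$$t_k:=\sum_{j<k}\lambda_j,\qquad z^k:=\frac{\sum_{j\le k}\lambda_jx^j}{\sum_{j\le k}\lambda_j}.$$

\begin{defi}
(i) The sequence $\{x^k\}$ is a \emph{$(\zeta,T)$-chain} if $\lambda_k\le\zeta$ for all $k$ and $\|x^j-\Phi_{t_j-t_k}x^k\|\le\zeta$ whenever $0\le t_j-t_k\le T$.

(ii) The range $\Gamma$ of a nonconstant periodic trajectory is an \emph{attracting cycle} if there is $r>0$ such that $\dist(\Phi_tx,\Gamma)\to0$ uniformly over all $x\in\Omega$ with $\dist(x,\Gamma)\le r$. Its \emph{mean} is the time average over one period.
\end{defi}

\begin{lem}\label{lem:cycle}
Let $\Gamma$ be an attracting cycle with mean $\bar x$, and let $\varepsilon>0$. There are $\zeta,T>0$ such that every $(\zeta,T)$-chain with $\dist(x^0,\Gamma)\le\zeta$ stays within $\varepsilon$ of $\Gamma$, comes within $\varepsilon$ of each point of $\Gamma$ infinitely often, and satisfies $\limsup_k\|z^k-\bar x\|\le\varepsilon$.
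\end{lem}

\begin{proof}
Let $\tau$ be the period and let $0<\varepsilon'<1$. By uniform attraction and Lemma~\ref{lem:flow}, there is $0<\zeta\le\min\{\varepsilon',r/2\}$ such that trajectories starting within $2\zeta$ of $\Gamma$ stay within $\varepsilon'$ of it. Choose $T\ge\tau+1$ such that they are within $\zeta$ of $\Gamma$ from time $T-1$ on. Cut the chain into blocks whose durations lie in $[T-1,T]$. By induction every block starts within $2\zeta$ of $\Gamma$, so the whole chain stays within $2\varepsilon'$ of $\Gamma$.

Now cut the chain into blocks with durations in $[\tau,\tau+\zeta]$. On each of them it is within $(1+2e^{L(\tau+1)})\varepsilon'$ of a time shift of the periodic trajectory, sampled with mesh at most $\varepsilon'$. Hence the block passes within $C\varepsilon'$ of every point of $\Gamma$, and its weighted average is within $C\varepsilon'$ of $\bar x$. Here $C\ge2$ does not depend on $\varepsilon'$. The last, incomplete block has vanishing weight in $z^k$. It remains to take $C\varepsilon'\le\varepsilon$.
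\end{proof}

\section{The model, the algorithm and its convergence}\label{sec:conv}

\subsection{The model}\label{sec:problem}

Firm $i\in\{1,\dots,n\}$ chooses an output $x_i$ in an interval $C_i=[l_i,u_i]$, where $0\le l_i\le u_i$. Its price is $\alpha_i-\delta_i\sigma(x)$ with $\delta_i>0$, and its unit cost is $\mu_i$. Only the vector $a:=\alpha-\mu$ matters. We allow any $a\ne0$, leaving aside the trivial case $\alpha=\mu$. These data, together with a nonempty polytope $\Omega\subset\prod_iC_i$, form a \emph{market}. As in \cite{MDL} we take $f=f_1+f_2$ with
$$f_1(x,y)=\langle\tilde Bx-a,y-x\rangle,\qquad f_2(x,y)=\tfrac12\langle By,y\rangle-\tfrac12\langle Bx,x\rangle,$$
where $(\tilde Bx)_i=\delta_i(\sigma(x)-x_i)$ and $(Bx)_i=2\delta_ix_i$. Put $A:=\tilde B+B$ and $d(x):=a-Ax$, so that
\begin{equation}\label{drift}
d_i(x)=a_i-\delta_i\bigl(x_i+\sigma(x)\bigr).
\end{equation}
Since $f(x,\cdot)$ is convex, $x$ solves $(EP)$ exactly when $d(x)\in N_\Omega(x)$, that is, when $x$ is a rest point of \eqref{flow}. By a \emph{solution} we always mean such a point, also called a variational equilibrium. The game may have further generalized Nash equilibria.

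If $x-y=t(e_1-e_2)$, then $f(x,y)+f(y,x)=t^2(\delta_1+\delta_2)$. So $f$ is not monotone as soon as output can be transferred between two firms. The operator $-d$ need not be monotone either: $\langle Ah,h\rangle=-15$ for $\delta=(1,20)$ and $h=(5,-1)$.

Let $P\subset\R^m_+$ be a down-closed polytope. A \emph{market over $P$} is a market, with any number of firms, in which the firms are partitioned into sectors $G_1,\dots,G_m$ and
$$\Omega=\{x: l\le x\le u,\ \pi x\in P,\ \sigma(x)\ge\underline\sigma\},\qquad \pi x:=\bigl(x(G_1),\dots,x(G_m)\bigr).$$
We call $\underline\sigma\ge0$ the floor. The model of \cite{MDL} is the case $m=1$, $P=[0,\overline\sigma]$.

\subsection{The algorithm and its convergence on polymatroids}

\noindent\textbf{Algorithm 1} (see \cite{MDL}). Take $x^0\in\Omega$ and an \emph{admissible} sequence $\{\beta_k\}$, meaning that $\beta_k>0$, $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. For $k=0,1,\dots$ put
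$$\lambda_k:=\beta_k/\max\{\beta_k,\|\tilde Bx^k-a\|,\|Bx^k\|\}$$
and
\begin{equation}\label{alg}
\begin{aligned}
y^k&:=\arg\min\{\lambda_kf_1(x^k,y)+\tfrac12\|y-x^k\|^2: y\in\Omega\},\\
x^{k+1}&:=\arg\min\{\lambda_kf_2(x^k,y)+\tfrac12\|y-y^k\|^2: y\in\Omega\}.
\end{aligned}
\end{equation}

More generally, we call $\{x^k\}$ a \emph{run} if it satisfies \eqref{alg} with some $\lambda_k\in(0,1]$ such that $\sum\lambda_k=\infty$. Its ergodic sequence is $\{z^k\}$. Since $a\neq0$ and $B$ is invertible, $\max\{\|\tilde Bx-a\|,\|Bx\|\}$ lies between two positive constants on $\Omega$. Hence Algorithm~1 generates a run with $\lambda_k\to0$. The restart strategy of \cite{MDL} keeps the current point and resets the index of $\beta_k$, so its iterates also form a run.

\begin{lem}\label{lem:chain}
For every market and all $\zeta,T>0$ there is $\bar\lambda>0$ such that each run with $\sup_k\lambda_k\le\bar\lambda$ is a $(\zeta,T)$-chain for \eqref{flow}.
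\end{lem}

\begin{proof}
Below, $C$ denotes constants that depend only on the market. The optimality conditions for \eqref{alg} read
$$y^j=\pr_\Omega\bigl(x^j-\lambda_j(\tilde Bx^j-a)\bigr),\qquad x^{j+1}=\pr_\Omega\bigl(y^j-\lambda_jBx^{j+1}\bigr).$$
Thus both half-steps have length at most $C\lambda_j$. Fix $k$, and put $w(t):=\Phi_{t-t_k}x^k$ and $w^j:=w(t_j)$. Using the nonexpansiveness of $\pr_\Omega$ twice, we get
$$\|x^{j+1}-w^j\|^2\le\|x^j-w^j\|^2+2\lambda_j\langle d(x^j),x^j-w^j\rangle+C\lambda_j^2.$$
By \eqref{flow}, $\frac{d}{dt}\|w-x^{j+1}\|^2\le2\langle d(w),w-x^{j+1}\rangle$. Integration over $[t_j,t_{j+1}]$ gives
$$\|w^{j+1}-x^{j+1}\|^2\le\|w^j-x^{j+1}\|^2+2\lambda_j\langle d(w^j),w^j-x^j\rangle+C\lambda_j^2.$$
Therefore $D_j:=\|x^j-w^j\|^2$ satisfies $D_k=0$ and $D_{j+1}\le(1+2L\lambda_j)D_j+C\lambda_j^2$. It follows that $D_j\le CTe^{2LT}\bar\lambda$ for $0\le t_j-t_k\le T$.
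\end{proof}

The next proposition takes the place of monotonicity. Its hypotheses on the field are sign conditions of the kind used by Hahn \cite{Hahn}, and they hold for \eqref{drift}.

\begin{prop}\label{prop}
Let $K\subset\R^n_+$ be a polymatroid and let $\Omega=\{x\in K:\sigma(x)\ge\ell\}$ be nonempty. Let $d_i(x)=\psi_i(x_i,\sigma(x))$, where each $\psi_i:\R^2\to\R$ is Lipschitz and, for some $\delta_0>0$, the function $\psi_i(\xi,s)+\delta_0\xi$ is nonincreasing in both variables. Then \eqref{flow} has exactly one rest point $x^*$, and $\Phi_tx\to x^*$ uniformly on $\Omega$.
\end{prop}

\begin{proof}
The compact sets $\Phi_t(\Omega)$ decrease to a nonempty compact set $\cA$. By compactness $\Phi_t(\cA)=\cA$, so each point of $\cA$ lies on a trajectory in $\cA$ defined for all real times. All rest points belong to $\cA$. It suffices to show that $\cA$ is a single point.

Put $s:=\min_{\cA}\sigma$. Let $x^*$ be the maximizer over $\Omega$ of the strongly concave function $\sum_i\int_0^{x_i}\psi_i(\xi,s)\,d\xi$. While a trajectory has total output $s$, the inclusion \eqref{flow} and the optimality of $x^*$ give
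$$\tfrac12\tfrac{d}{dt}\|x-x^*\|^2\le\sum_i\bigl(\psi_i(x_i,s)-\psi_i(x_i^*,s)\bigr)(x_i-x_i^*)\le-\delta_0\|x-x^*\|^2.$$
Since $\Omega$ is bounded, it follows that
\begin{equation}\label{frozen}
\sigma(x(t))=s\ \text{ for all } t\le0\quad\Longrightarrow\quad x(0)=x^*.
\end{equation}
Let $c_i$ be the positive part of the zero of $\psi_i(\cdot,s)$, and define
$$V(x):=\sum_i(x_i-c_i)_+=\sigma(x)-\sigma(x\wedge c).$$

\emph{Step 1: the velocity.} Consider a time at which $v=\dot x$ exists and \eqref{flow} holds. Every active constraint attains an extremum at this time, so its derivative vanishes. Thus $v(S)=0$ for tight $S$, $v_i=0$ if $x_i=0$, and $\sigma(v)=0$ if $\sigma(x)=\ell$. By Lemma~\ref{lem:rank},
\begin{equation}\label{mult}
v_i=d_i(x)-\sum_{S\ni i,\ S\text{ tight}}\kappa_S+\nu_i+\nu_0,
\end{equation}
where all multipliers are nonnegative, $\nu_i=0$ if $x_i>0$, and $\nu_0=0$ if $\sigma(x)>\ell$.

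Suppose that $\sigma(x)=\ell$. Divide the indices with $x_i>0$ into classes, two indices being in the same class if they lie in the same tight sets. On these indices, the class of $i$ has the indicator function
$$\prod_{S\ni i}\mathbf 1_S\prod_{S\not\ni i}(1-\mathbf 1_S),$$
the products being over tight sets. This expands into a linear combination of the constant $1$ and indicators of tight sets. Hence $v$ sums to zero on each class $G$. By \eqref{mult}, $v_i-d_i(x)$ is constant on $G$, and therefore
\begin{equation}\label{centre}
v_i=d_i(x)-\frac1{|G|}\sum_{j\in G}d_j(x)\qquad(i\in G).
\end{equation}

\emph{Step 2: along a trajectory in $\cA$, at almost all times, $\dot V\le0$, with strict inequality if $V>0$ and $\sigma(x)>s$.} Let $E:=\{i:x_i>c_i\}$. Almost everywhere $\dot V=v(E)$. For $i\in E$ we have $x_i>0$ and $d_i(x)\le\psi_i(x_i,s)<0$.

If $\sigma(x)>\ell$, and in particular if $\sigma(x)>s$, then \eqref{mult} gives $v_i\le d_i(x)<0$ for all $i\in E$. If $\sigma(x)=\ell$, then $\sigma(x)=s$, so $d_i(x)\ge0$ whenever $0<x_i\le c_i$. In each class $G$ the indices of $E$ therefore carry the smallest values of $d_i(x)$, and \eqref{centre} gives $v(G\cap E)\le0$. This proves the claim.

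\emph{Step 3: the case $\max_{\cA}V>0$.} Let $x(\cdot)$ be a trajectory in $\cA$ such that $x(0)$ maximizes $V$ on $\cA$. By Step~2, $V$ is constant for $t\le0$, and hence $\sigma(x(t))=s$ for $t\le0$. By \eqref{frozen}, $x(0)=x^*$. Thus $x^*$ is the only maximizer of $V$ on $\cA$, and $\sigma(x^*)=s$.

We claim that $x^*\wedge c$ is maximal in $K_c$. Let $x_i^*<c_i$, so that $\psi_i(x_i^*,s)>0$. By optimality, $e_i$ is not a feasible direction at $x^*$, so $i$ lies in a tight set. Let $S$ be the smallest one. If $j\in S\setminus\{i\}$ and $x_j^*>0$, then $e_i-e_j$ is a feasible direction. Optimality gives $\psi_j(x_j^*,s)\ge\psi_i(x_i^*,s)>0$, whence $x_j^*<c_j$. So $x^*\le c$ on $S$, and $S$ is also tight at $x^*\wedge c$. The $i$-th coordinate of $x^*\wedge c$ therefore cannot be raised, which proves the claim.

Since $K$ is a polymatroid, $x^*\wedge c$ maximizes $\sigma$ on $K_c$. For every $x\in\cA$ we obtain
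$$V(x)=\sigma(x)-\sigma(x\wedge c)\ge s-\sigma(x^*\wedge c)=V(x^*).$$
Hence $x$ is a maximizer of $V$ on $\cA$, and $x=x^*$.

\emph{Step 4: the case $V=0$ on $\cA$.} Now $\cA\subset K_c$. Take a trajectory in $\cA$ with $\sigma(x(0))=s$, and suppose that $x(0)$ is not maximal in $K_c$. Then there is an index $i$ with $x_i(0)<c_i$ that lies in no tight set at $x(t)$ for all $t$ near $0$. Note that $d_i(x(0))>0$.

The union $S(t)$ of the tight sets is tight, so $\sigma(v)=\sum_{j\notin S(t)}v_j$ almost everywhere. If $c_j=0$, then $x_j\equiv0$ and $v_j=0$. If $c_j>0$ and $j\notin S(t)$, then $v_j\ge d_j(x(t))$ by \eqref{mult}, and $d_j(x(0))\ge0$. By continuity $\sigma(v)\ge d_i(x(0))/2$ for almost all $t$ near $0$. This gives $\sigma(x(t))<s$ for small negative $t$, contrary to the definition of $s$.

So $x(0)$ is maximal in $K_c$. As $K$ is a polymatroid, $\sigma\le s$ on $K_c$. Hence $\sigma=s$ on $\cA$, and \eqref{frozen} gives $\cA=\{x^*\}$.
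\end{proof}

\begin{thm}\label{thm1}
Let $P$ be a polymatroid. Then every market over $P$ has a unique solution $x^*$, and every run with $\lambda_k\to0$ satisfies $x^k\to x^*$ and $z^k\to x^*$. In particular this holds for Algorithm~1.
\end{thm}

\begin{proof}
Let $K':=\{x:l\le x\le u,\ \pi x\in P\}$. We check that the down-closed polytope $K'-l$ is a polymatroid. Let $l\le c\le u$ and let $x$ be maximal in $K'\cap\{x\le c\}$. Then $\pi x$ is maximal in $P_{\pi c}$. Indeed, if its $j$-th coordinate could be raised, some $i\in G_j$ would have $x_i<c_i$, and $x_i$ could be raised. So $\sigma(x)=\sigma(\pi x)$ depends only on $c$.

After translation by $l$, Proposition~\ref{prop} applies. Given $\varepsilon>0$, choose $T$ such that $\Phi_T(\Omega)$ lies within $\varepsilon$ of $x^*$. By Lemma~\ref{lem:chain}, a tail of the run is an $(\varepsilon,T+1)$-chain. For large $j$ there is an index $k$ in this tail with $T\le t_j-t_k\le T+1$, and so $\|x^j-x^*\|\le2\varepsilon$. Thus $x^k\to x^*$. Since $\sum\lambda_k=\infty$, also $z^k\to x^*$.
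\end{proof}

\begin{rem}\label{rem:floor}
The substitution $x\mapsto u-x$ preserves the hypotheses on the field in Proposition~\ref{prop}, and it exchanges caps and floors. So the conclusion of Theorem~\ref{thm1} also holds under floors on nested or disjoint groups of firms, together with a cap on total output.
\end{rem}

\section{Cycling examples}\label{sec:examples}

Multiplying $a$ and $\delta$ by a number $\theta>0$ only changes the monetary unit. It leaves the solutions unchanged and replaces $\lambda_k$ by $\theta\lambda_k$ in \eqref{alg}. Hence a property of all runs with $\sup_k\lambda_k\le\bar\lambda$ becomes a property of all runs once the market is multiplied by $\bar\lambda$. We refer to this as \emph{rescaling}.

\subsection{Caps that do not form a polymatroid}

\begin{thm}\label{thm2}
Let $P$ be a down-closed polytope that is not a polymatroid. Then there is a market over $P$, with $\underline\sigma=0$ and only two different slopes, that has a unique solution $x^*$ and the following property. For some $\varepsilon>0$ and some nonempty relatively open set $U\subset\Omega$, every run starting in $U$ fails to converge and satisfies
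\begin{equation}\label{away}
\inf_k\|x^k-x^*\|\ge\varepsilon,\qquad\liminf_k\|z^k-x^*\|\ge\varepsilon.
\end{equation}
If moreover $\lambda_k\to0$, as in Algorithm~1, then the cluster points of $\{x^k\}$ form a closed curve, and $\{z^k\}$ converges to a point that is not a solution.
\end{thm}

\begin{proof}
We find an edge along which total output varies, and we arrange an unstable focus in a plane lying over this edge.

\emph{Step 1: the edge.} For some $c$, the polytope $P_c$ has maximal points $X^0,X^1$ with different sums. Each $X^i$ maximizes $\sigma$ over $\{Y\in P_c:Y\ge X^i\}$. Attaching multipliers to the constraints $Y\ge X^i$, we see that $X^i$ maximizes over $P_c$ a linear function $w^i$ with strictly positive coefficients.

For $t\in[0,1]$ let $Q_t$ be the face of $P_c$ on which $(1-t)w^0+tw^1$ is largest. We have $Q_{t'}\subset Q_t$ for $t'$ near $t$. If $\sigma$ were constant on each $Q_t$, its value would be locally constant in $t$, contradicting $\sigma(X^0)\ne\sigma(X^1)$. So $\sigma$ is nonconstant on an edge $\cE$ of some $Q_t$.

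All points of $\cE$ are maximal in $P_c$, so its direction $v$ has entries of both signs. After scaling $v$ and renumbering the sectors we may assume that
$$v_1=-1,\qquad s:=\sigma(v)>0.$$
Let $X^*$ be the midpoint of $\cE$, and choose $w$ such that the maximizers of $\langle w,\cdot\rangle$ on $P_c$ are exactly the points of $\cE$.

\emph{Step 2: the slopes.} Put $N$ firms in each sector, with $N$ even and large, and split $G_1$ into halves $G^+$ and $G^-$. Let $\delta_i=1+2\Delta$ on $G^+$ and $\delta_i=1$ elsewhere, where
$$\Delta:=\frac{Ns^2+3\|v\|^2}{Ns-1-\|v\|^2}.$$
For $i\in G_j$ put $x_i^*:=X_j^*/N$ and $p_i:=v_j$. Put $q:=\mathbf 1_{G^+}-\mathbf 1_{G^-}$. Then $p\perp q$, $\|p\|^2=N\|v\|^2$ and $\|q\|^2=N$. For $y=\xi p+\eta q$ we have
$$Ay=y+Ns\xi\,\mathbf 1+2\Delta\bigl((Ns-1)\xi+\eta\bigr)\mathbf 1_{G^+}.$$
Take inner products with $p$ and $q$, and use $\Delta(Ns-1)-Ns^2=(3+\Delta)\|v\|^2$. The orthogonal projection of $-Ay$ onto the span of $p$ and $q$ turns out to be the field
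\begin{equation}\label{plane}
\dot\xi=b_1\xi+b_2\eta,\qquad\dot\eta=-b_3\xi-b_4\eta,
\end{equation}
with
$$b_1=2+\Delta,\quad b_2=\Delta/\|v\|^2,\quad b_3=\Delta(Ns-1),\quad b_4=1+\Delta.$$
Since $\Delta\to s$ as $N\to\infty$, we can fix $N$ such that
\begin{equation}\label{focus}
b_1,\dots,b_4>0,\qquad b_1>b_4,\qquad D:=b_2b_3-b_1b_4>\tfrac14(b_1-b_4)^2.
\end{equation}
The eigenvalues of \eqref{plane} are then nonreal with positive real part, so its nonzero solutions are expanding spirals.

\emph{Step 3: a cycle in a half-plane.} Project \eqref{plane} onto the half-plane $\xi\le1$ in the sense of \eqref{flow}. This produces a sliding cycle, of a kind familiar from piecewise smooth systems \cite{KRG}.

Indeed, a nonzero trajectory spirals until it meets the line $\xi=1$ at a point with $b_1+b_2\eta\ge0$. It then slides along this line with
$$\dot\eta=-b_3-b_4\eta\le-D/b_2<0$$
until it reaches $o:=(1,-b_1/b_2)$. At $o$ the linear field gives $\dot\xi=0$ and $\ddot\xi=-D<0$, so the trajectory enters the open half-plane and spirals again. Hence the trajectory through $o$ is periodic. Its range $\Gamma_1$ does not contain $0$. Trajectories that start in a compact set not containing $0$ reach $\Gamma_1$ in bounded time and remain in a bounded region.

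The mean $(\bar\xi,\bar\eta)$ of $\Gamma_1$ is not zero. To see this, integrate the equation for $\xi$ over one period. It shows that $b_1\bar\xi+b_2\bar\eta$ is the average of the normal term. This average is positive, because \eqref{plane} itself has no nonconstant periodic solution.

\emph{Step 4: the market.} Choose $H>0$ such that $X^*+N\xi v\in\cE$ for $|\xi|\le H$. Choose $h'>0$ with $(1+b_3/b_4)h'<H$, and let $0<h\le h'$. Define
$$C_i:=x_i^*+[-H,H]\quad(i\in G_1),\qquad C_i:=x_i^*+v_j[-h',h]\quad(i\in G_j,\ j\ge2).$$
Then $C_i\subset[0,c_j/N]$ for $i\in G_j$, so $\pi x\in P_c$ for all $x\in\Omega$. With $\hat w:=\pi^Tw\neq0$, the function $g(x):=\langle\hat w,x^*-x\rangle$ is nonnegative on $\Omega$ and vanishes exactly when $\pi x\in\cE$.

Let $J$ be the operator that averages the coordinates within each of the classes $G^+,G^-,G_2,\dots,G_m$. Then
$$Z:=\{x\in\Omega:g(x)=0,\ Jx=x\}=\{x^*+\xi p+\eta q:\ -h'\le\xi\le h,\ |\xi|+|\eta|\le H\}.$$
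Fix a compact neighbourhood of $\Gamma_1$ in the half-plane that does not contain $0$. Take $h$ so small that the trajectories issuing from it, multiplied by $h$, meet no side of $Z$ other than $\xi=h$. Let $\Gamma\subset Z$ be the copy of $h\Gamma_1$. Its mean $\bar x$ differs from $x^*$, and $x^*\notin\Gamma$.

Finally put $a:=Ax^*+R\hat w$, so that $d(x)=R\hat w-A(x-x^*)$. If $g(x)>0$, the projection of $\hat w$ onto the tangent cone of $\Omega$ at $x$ is nonzero. There are finitely many tangent cones, so its norm is at least some $\gamma>0$. By Lemma~\ref{lem:flow}, at almost all times with $g>0$,
$$\dot g\le-R\gamma^2+\|\hat w\|\max_{x\in\Omega}\|A(x-x^*)\|.$$
We fix $R$ so large that the right-hand side is at most $-1$ and $a\ne0$.

\emph{Step 5: $\Gamma$ is an attracting cycle.} Firms of one class have identical data, so $Jx\in\Omega$ for $x\in\Omega$. Hence
$$\tfrac12\tfrac d{dt}\|x-Jx\|^2=\langle\dot x,x-Jx\rangle\le\langle d(x),x-Jx\rangle=-\sum_i\delta_i(x-Jx)_i^2.$$
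Thus $W(x):=g(x)+\|x-Jx\|$ is nonincreasing along trajectories and tends to $0$ uniformly. In particular, $Z=\{W=0\}$ is forward invariant.

Since $\hat w$ is orthogonal to $p$ and $q$, a trajectory in $Z$ solves \eqref{plane} projected onto $Z$. By uniqueness and Step~3, $\Gamma$ is a periodic orbit of \eqref{flow}, and there are $r_0,T_0>0$ such that $\Phi_{T_0}x\in\Gamma$ whenever $x\in Z$ and $\dist(x,\Gamma)\le r_0$.

Let $M_\kappa:=\{x\in\Omega:\dist(x,\Gamma)\le r_0,\ W(x)\le\kappa\}$. By compactness,
$$\sup_{x\in M_\kappa}\dist(\Phi_{T_0}x,\Gamma)\to0\quad\text{as }\kappa\to0.$$
For small $\kappa>0$, therefore, $\Phi_{T_0}$ maps the neighbourhood $M_\kappa$ of $\Gamma$ into itself. As $W\to0$ uniformly, the same limit gives $\dist(\Phi_{jT_0}x,\Gamma)\to0$ uniformly on $M_\kappa$. Lemma~\ref{lem:flow} covers the intermediate times.

\emph{Step 6: uniqueness.} The point $x^*$ is a solution, because $d(x^*)=R\hat w\in N_\Omega(x^*)$. By Step~5 every solution lies in $Z$. Let $(\xi,\eta)$ be its coordinates. Varying $\eta$ alone shows that $\eta$ is the feasible value nearest to $-b_3\xi/b_4$. By the choice of $h'$, it follows that $\eta=-b_3\xi/b_4$ and $|\xi|+|\eta|<H$. The first component of \eqref{plane} is then $-D\xi/b_4$, and varying $\xi$ gives $\xi=0$. So the solution is $x^*$.

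\emph{Step 7: the runs.} Let $r$ be a radius of attraction of $\Gamma$, and put
$$3\varepsilon:=\min\{r,\ \operatorname{diam}\Gamma,\ \dist(x^*,\Gamma),\ \|\bar x-x^*\|\}.$$
Take $\zeta,T$ from Lemma~\ref{lem:cycle} and $\bar\lambda\le1$ from Lemma~\ref{lem:chain}, and put $U:=\{x\in\Omega:\dist(x,\Gamma)<\zeta\}$. Every run from $U$ with steps at most $\bar\lambda$ fails to converge and satisfies \eqref{away}.

Suppose also that $\lambda_k\to0$. Then for arbitrary $\zeta',T'>0$ some tail of the run is a $(\zeta',T')$-chain. Since the run stays within $r$ of $\Gamma$, uniform attraction gives $\dist(x^k,\Gamma)\to0$. Lemma~\ref{lem:cycle} now applies to tails with arbitrarily small $\varepsilon$. So the cluster set of $\{x^k\}$ is $\Gamma$, and $z^k\to\bar x$. Rescaling completes the proof.
\end{proof}

Theorems~\ref{thm1} and~\ref{thm2} together give the characterization.

\begin{cor}
Let $P$ be a down-closed polytope and let $\{\beta_k\}$ be admissible. The following statements are equivalent.
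\begin{itemize}
\item[(i)] $P$ is a polymatroid.
\item[(ii)] For every market over $P$ and every starting point, the iterates of Algorithm~1 converge.
\item[(iii)] For every market over $P$ and every starting point, the ergodic sequence of Algorithm~1 converges to a solution.
\end{itemize}
\end{cor}

The following examples show that neither very different firms nor many firms are needed.

\begin{exa}
Let $s>0$ and $P=\{X\ge0:(1+s)X_1+X_2\le1\}$. In Step~1 we may take $v=(-1,1+s)$, whose sum is $s$. For large $N$ the two slopes have ratio $1+2\Delta\le1+3s$. Thus cycling occurs under a single cap, with weights and slopes both arbitrarily close to uniform, provided that there are enough firms.
\end{exa}

\begin{exa}
Take three firms, slopes $\delta=(50,1,2)$ and the cap $4x_1+2x_2+x_3\le7$. Put
$$x^*=(1,1,1),\quad\hat w=(4,2,1),\quad p=(-2,-1,10),\quad q=(1,-2,0).$$
The last three vectors are mutually orthogonal, $Ap=(250,6,34)$ and $Aq=(0,-3,-2)$. This gives \eqref{plane} with
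$$b_1=\tfrac{166}{105},\quad b_2=\tfrac{17}{105},\quad b_3=\tfrac{238}{5},\quad b_4=\tfrac65.$$
Here $b_1-b_4=8/21$ and $D=122/21$, so \eqref{focus} holds. Let $C_1=C_2=[0,2]$ and $C_3=1+10[-h',h]$. Choose $h'$ so small that the bounds on $x_1,x_2$ are slack at all points with $|\xi|\le h'$ and $\eta=-b_3\xi/b_4$. Then choose $h$ and $a$ as in Step~4. Steps~5--7 apply with $J$ equal to the identity and $Z$ equal to the face on which the cap is active. After rescaling, this triopoly has a unique solution and its runs behave as in Theorem~\ref{thm2}.
\end{exa}

\subsection{A cap and a floor on different groups}

By Theorem~\ref{thm1} and Remark~\ref{rem:floor}, a cap on one group of firms is harmless, and so is a floor on one group. The two together are not.

\begin{thm}\label{thm3}
There is a market whose only joint constraints are $x(G)\le b$ and $x(G')\ge b'$, with $G\cap G'=\emptyset$, that has a unique solution $x^*$ and the following property. For some $x^0\in\Omega$ and $\varepsilon>0$, every run starting at $x^0$ fails to converge and satisfies \eqref{away}.
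\end{thm}

\begin{proof}
\emph{Step 1: a cycle for a limiting field.} For $X\in\R^5$ write $\varsigma:=\sigma(X)$, and consider \eqref{flow} with the field
$$\bar d(X):=\bigl(-20(\varsigma+2),\ 5,\ -20(\varsigma-2),\ -5,\ -\varsigma\bigr)$$
on the polytope $Q$ defined by
$$0\le X_1\le H,\quad X_1+X_2\le0,\quad-H\le X_3\le0,\quad X_3+X_4\ge0,\quad|X_2|,|X_4|,|X_5|\le H'.$$
Here $H$ is large, and $H'>H$ is then chosen so that the last three bounds are slack along the trajectory described below. The system is invariant under the reflection $X\mapsto-(X_3,X_4,X_1,X_2,X_5)$.

The projection acts separately on $(X_1,X_2)$, on $(X_3,X_4)$ and on $X_5$. The pair $(X_3,X_4)$ rests at $(0,0)$ while $\varsigma\le9/4$. While $\varsigma\ge9/4$, it slides along $X_3+X_4=0$ with $\dot X_3=-10(\varsigma-9/4)$, until it comes to rest at $(-H,H)$. By reflection, $(X_1,X_2)$ rests at $(0,0)$ while $\varsigma\ge-9/4$.

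Start at $(H,-H,0,0,-9/4)$. The trajectory passes through four phases, and $X_3+X_4=0$ in all of them. The terms $O(1)$ are bounded as $H\to\infty$.
\begin{enumerate}
\item While $\varsigma\le-7/4$, the cap is active, $\dot X_1=-10(\varsigma+9/4)$ and $\dot\varsigma=-\varsigma$. This phase has length $\ln(9/7)$ and ends with $X_1=H-O(1)$.
\item The first pair now moves freely. We have $\dot\varsigma=-21\varsigma-35$, so $\varsigma$ increases exponentially fast towards $-5/3$. The rates $\dot X_1=-20(\varsigma+2)$ and $\dot X_1+\dot X_2=-20(\varsigma+7/4)$ are negative and tend to $-20/3$ and $-5/3$. Hence $X_1$ reaches $0$ after time $3H/20+O(1)$, and at that moment $X_2=-H/4+O(1)$.
\item Next $X_1=0$, $\dot X_2=5$ and $\dot\varsigma=5-\varsigma$. This lasts until $X_2=0$, that is, for time $H/20+O(1)$. After time $O(1)$ we have $\varsigma>9/4$, and $\dot X_3$ tends exponentially fast to $-55/2$. So $X_3$ reaches $-H$ after time $2H/55+O(1)$. For large $H$ this happens before the phase ends, and at its end $\varsigma>4$.
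\item The state is now $(0,0,-H,H,\varsigma)$. Both pairs rest, and $\dot\varsigma=-\varsigma$ until $\varsigma=9/4$.
\end{enumerate}
The final point is the reflection of the initial one, so the trajectory is periodic. Let $\Gamma$ be its range. The origin is a rest point, so $0\notin\Gamma$. The mean of $\Gamma$ is nonzero, because its first coordinate is positive.

At the point $Y:=(0,0,-H,H,3)\in\Gamma$, the fields of the two pairs are $(-100,5)$ and $(-20,-5)$. They lie in the interiors of the normal cones at the respective corners. Near $Y$, therefore, the distance of each pair from its corner decreases at a rate bounded away from zero, until it vanishes. So a trajectory that comes close enough to $Y$ joins $\Gamma$ within unit time. By Lemma~\ref{lem:flow}, every trajectory starting close enough to $\Gamma$ comes that close to $Y$ within one period. Thus $\Gamma$ is an attracting cycle.

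\emph{Step 2: the market.} Take five classes of $N$ firms and put $x_i^*:=H'/N$. Identify $X\in\R^5$ with the output vector given by $x_i=x_i^*+X_j/N$ for $i$ in class $j$. This identification is a similarity. Define the intervals $C_i$ by the corresponding bounds on the single coordinates $X_j$. Let $G$ consist of classes 1 and 2, let $G'$ consist of classes 3 and 4, and put $b=b'=2H'$. Then $Q$ corresponds to the set of points of $\Omega$ that are constant on classes.

With $\gamma=(20,0,20,0,1)$, put for $i$ in class $j$
$$\delta_i:=\gamma_j/N+1/N^2,\qquad a_i:=(Ax^*)_i+\bar d_j(0)/N.$$
Note that $a_i>0$ in class 5. By uniqueness, trajectories and runs that start at a point constant on classes remain constant on classes. In the coordinates $X$, the trajectories solve \eqref{flow} on $Q$ with the field whose $j$-th component is
$$Nd_i(x)=\bar d_j(X)-\delta_iX_j-\varsigma/N.$$
This field agrees with $\bar d$ at $0$, so $x^*$ is a solution. It differs from $\bar d$ by $O(1/N)$ uniformly on $Q$. By Gronwall's inequality, the two flows differ by $O(1/N)$ on bounded time intervals.

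Apply Lemma~\ref{lem:cycle} to $\bar d$, with a tolerance smaller than one third of the diameter of $\Gamma$, of its distance from $0$ and of the norm of its mean. This gives $\zeta$ and $T$. Fix $N$ such that the two flows differ by at most $\zeta/2$ on $[0,T]$, and let $x^0$ correspond to a point of $\Gamma$. By Lemma~\ref{lem:chain}, each run from $x^0$ with sufficiently small steps is, in the coordinates $X$, a $(\zeta,T)$-chain for $\bar d$. It therefore fails to converge and satisfies \eqref{away} for a fixed $\varepsilon>0$. Rescaling extends this to all runs from $x^0$.

\emph{Step 3: uniqueness.} A solution with total output $s$ is the unique minimizer of $\sum_i\delta_i(x_i+s-a_i/\delta_i)^2$ over $\Omega$. This program splits over $G$, $G'$ and class 5. At its minimizer, the output of each of these groups is the projection of $\sum_i\pr_{C_i}(a_i/\delta_i-s)$, summed over the group, onto $(-\infty,b]$, $[b',\infty)$ or $\R$ respectively. So the total output of the minimizer is nonincreasing in $s$, and it equals $s$ for at most one $s$.
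\end{proof}

\section{Conclusion}\label{sec:concl}

For linear Cournot-Nash models with caps described by a down-closed polytope, the splitting gradient algorithm converges on all markets exactly when the polytope is a polymatroid. This proves convergence for the model of \cite{MDL} with arbitrary slopes. It also shows that the guarantee is lost once the cap has unequal weights. In the examples, no admissible choice of $\beta_k$ and no restart from the current iterate makes the iterates converge, and the ergodic sequence misses the unique solution. A floor on total output can be added to polymatroidal caps, but a floor on a group in general cannot. We have not treated nonlinear caps, and we have not classified the systems that mix caps and floors.

\end{document}
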